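# Density estimation with a parametric start: a short proof of the bias and variance formulae

Claude

*Autonomous unpublished manuscript*

> **Abstract.** The density estimator of Hjort and Glad is a fitted parametric density times a kernel correction. Their main result says that fitting the parameter changes the bias by only $O(h^2/n+n^{-2})$ and the variance by only $O(h/n+n^{-2})$. We give a short proof, with the same remainders, for general estimators having an influence function. The first two moments of the density estimator involve at most two kernel terms at a time, and the fitted parameter is within $O(1/n)$ of a variable independent of those two observations. Both formulae follow from this one fact. The regularity conditions, left open in the original, are made explicit and are verified for the normal start.
>
> **Key words:** *correction factor, influence function, kernel methods, leaving out observations, semiparametric density estimation*

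## 1. Introduction and summary

Suppose $X_1,\ldots,X_n$ is a random sample from a density $f$, and that a parametric family $f(\cdot,\theta)$ has been fitted to it. Hjort & Glad (1995) estimate $f(x)$ by

$$\hat f(x)=\frac1n\sum_{i=1}^nK_h(X_i-x)\frac{f(x,\hat\theta)}{f(X_i,\hat\theta)},\tag{1.1}$$

where $K$ is a symmetric probability density and $K_h(t)=h^{-1}K(t/h)$. The family need not contain $f$. Let $\theta_0$ be the limit of $\hat\theta$, and put $f_0=f(\cdot,\theta_0)$, $r=f/f_0$, $\sigma_K^2=\int z^2K(z)\,dz$ and $R(K)=\int K(z)^2\,dz$. The Proposition in their Section 3 states that

$$\mathrm E\hat f(x)=f(x)+\tfrac12\sigma_K^2h^2f_0(x)r''(x)+O(h^2/n+h^4+n^{-2}),\tag{1.2}$$

$$\operatorname{Var}\hat f(x)=R(K)(nh)^{-1}f(x)-f(x)^2/n+O(h/n+n^{-2}).\tag{1.3}$$

Their proof expands (1.1) to second order in $\hat\theta-\theta_0$. The coefficients are three sample averages, all dependent on $\hat\theta$. One must then find means, variances and covariances of the resulting products, and control a third order remainder. The proof below needs none of these calculations. We remove two observations from the linear part of $\hat\theta$, after which independence and the mean value theorem suffice.

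Section 2 sets out the smoothness assumptions and treats a fixed start. Section 3 proves (1.2)–(1.3) and checks the assumptions for the normal start. Hjort and Glad do not list their regularity conditions, so those used here are our own formulation. Section 4 shows by examples that two of them cannot simply be omitted. The Example and Section 4 are not needed for the proof.

The closest later result is Theorem 1 of Naito (2004), which covers a class of estimators containing (1.1), with the same representation of $\hat\theta$ and the same remainders. Jones, Signorini & Hjort (1999) appeal to the original argument. Related constructions are studied by Glad (1998) and Fan, Wu & Feng (2009) for regression, by Hagmann & Scaillet (2007) for asymmetric kernels, and by Talamakrouni, Van Keilegom & El Ghouch (2016) for censored data.

The insight that $\theta$ matters little, because the ratio in (1.1) is near one when $X_i$ is near $x$, is due to Hjort and Glad. The kernel integrals in Section 2 and in (3.6) also have counterparts in their paper. Leaving out observations to gain independence is an old device, familiar from the jackknife (Quenouille, 1956) and from the method of Stein (1972). The contribution here is its use to obtain (1.2)–(1.3).

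## 2. The estimator with a fixed start

Fix $x$ and write

$$\rho(t,\theta)=\frac{f(x,\theta)}{f(x+t,\theta)},\qquad Y(y,\theta)=K_h(y-x)\,\rho(y-x,\theta).$$

Thus $\hat f(x)$ is the average of the $Y(X_i,\hat\theta)$. Let $f^*(x)$ be the average of the $Y(X_i,\theta_0)$.

We take $\rho$ to be defined for all $\theta\in\mathbb R^p$, with $\rho(0,\theta)=1$. If $\hat\theta$ is confined to a compact part of the parameter region, this is arranged without changing $\hat f$ or $f^*$ by multiplying $\rho-1$ by a smooth cut-off in $\theta$. The Example in Section 3 deals with an unconfined $\hat\theta$.

Smoothness is measured by a nondecreasing function $G:[0,\infty)\to[1,\infty]$. Wherever $G(|t|)$ is finite, the following are assumed continuous and bounded in norm by $G(|t|)$:

- $f(x+t)$ and $\rho(t,\theta_0)$, with their first four derivatives in $t$;
- $\partial_t^j\partial_\theta^k\rho(t,\theta)$ for $0\le j,k\le2$ and all $\theta$.

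Of the kernel we ask that, for some $h_0\in(0,1]$ and with $0\cdot\infty=0$,

$$(1+z^4)K(z)\,G(h_0|z|)^4\quad\text{is bounded and integrable.}\tag{2.1}$$

For a bounded kernel with compact support, this requires smoothness only near $x$. For the normal kernel it allows $G(s)=C\exp(Cs^2)$. Throughout, $h\le h_0$ and $n\ge3$, and constants do not depend on $n$ or $h$.

Put $g(t)=f(x+t)\rho(t,\theta_0)=f_0(x)r(x+t)$. Then

$$\mathrm EY(X_1,\theta_0)=\int K(z)g(hz)\,dz,\qquad \mathrm EY(X_1,\theta_0)^2=\frac1h\int K(z)^2g(hz)\rho(hz,\theta_0)\,dz.$$

Apply Taylor's formula in $hz$, with a fourth order remainder in the first integral and a second order remainder in the other. Odd terms vanish by symmetry and (2.1) bounds the remainders, so

$$\begin{aligned}\mathrm Ef^*(x)&=f(x)+\tfrac12\sigma_K^2h^2f_0(x)r''(x)+O(h^4),\\ \operatorname{Var}f^*(x)&=R(K)(nh)^{-1}f(x)-f(x)^2/n+O(h/n).\end{aligned}\tag{2.2}$$

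## 3. The estimator with a fitted start

Let $\hat\theta$ be a symmetric function of the data, for instance a functional of the empirical distribution. As in Hjort and Glad's equation (3.4), suppose that

$$\hat\theta-\theta_0=\frac1n\sum_{i=1}^nI(X_i)+\frac dn+\varepsilon_n,\tag{3.1}$$

where $d$ is a constant vector and the influence function $I$ has mean zero and finite covariance matrix. We take $I$ to be Lipschitz at $x$, in the sense that $|I(x+t)|\le G(|t|)$ and $|I(x+t)-I(x)|\le|t|G(|t|)$.

Hjort and Glad describe $\varepsilon_n$ as being $O_p(n^{-1})$ with mean $O(n^{-2})$. We use these two requirements in the form

$$\text{(a)}\ \ \|\varepsilon_n\|_q=O(n^{-1})\ \text{ for some }q>2,\qquad\text{(b)}\ \ \mathrm E\,|\mathrm E(\varepsilon_n\mid X_1)|=O(n^{-2}),\tag{3.2}$$

where $\|\cdot\|_q$ is the $L^q$ norm. The conditioning in (b) justifies a step that is also taken in the original proof; see 4A.

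**Proposition.** *Assume the conditions of Section 2 and (3.1)–(3.2). Then (1.2) and (1.3) hold, uniformly for $n^{-1}\le h\le h_0$.*

**Proof:** Dots denote derivatives in $\theta$, and a prime on a vector denotes its transpose. Write $I_i=I(X_i)$ and split

$$\hat\theta=\theta^\circ+\eta,\qquad\theta^\circ=\theta_0+\frac1n\sum_{i=3}^nI_i,\qquad\eta=\frac{I_1+I_2+d}n+\varepsilon_n.\tag{3.3}$$

The variable $\theta^\circ$ is independent of $(X_1,X_2)$, has mean $\theta_0$, and satisfies $\mathrm E|\theta^\circ-\theta_0|^2=O(1/n)$. Hence, if $M(\theta)=\mathrm E\psi(X_1,X_2,\theta)$ has bounded second derivatives, Taylor's formula gives

$$\mathrm E\psi(X_1,X_2,\theta^\circ)=\mathrm EM(\theta^\circ)=M(\theta_0)+O\bigl(n^{-1}\sup|\ddot M|\bigr).\tag{3.4}$$

*Bounds.* Since $\rho(0,\theta)=1$ for every $\theta$, both $\dot\rho$ and $\ddot\rho$ vanish at $t=0$ and are bounded by $|t|G(|t|)$. Put $w(x+t)=1+K_h(t)(1+|t|/h)G(|t|)$ and $w_i=w(X_i)$. Then for all $\theta$, using (2.1) for the last two bounds,

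$$|Y|\le w,\qquad|\dot Y|,|\ddot Y|\le hw,\qquad1\le w\le C/h,\qquad\mathrm Ew_1(1+|I_1|^2)\le C.\tag{3.5}$$

These bounds also justify differentiating under the expectation sign.

Moreover, $\dot\rho$ and $\ddot\rho$ are linear in $t$ up to an error $O(t^2G(|t|))$. This remains true, with $G^3$ in place of $G$, after multiplication by $f(x+t)$ or $f(x+t)I(x+t)$. The kernel integrates the linear term to zero. With $B_i=\dot Y(X_i,\theta_0)$, therefore,

$$\mathrm EB_1,\quad\mathrm EB_1'I_1\quad\text{and}\quad\sup_\theta|\mathrm E\ddot Y(X_1,\theta)|\quad\text{are all }O(h^2).\tag{3.6}$$

Finally, every moment of $\bar w=n^{-1}\sum w_i$ is bounded. Indeed, $(\sum w_i)^k$ has $O(n^j)$ terms with $j$ distinct indices, each of mean $O(n^{k-j})$, because $w\le Cn$ and $\mathrm Ew_1\le C$. As $\varepsilon_n$ is symmetric in the data, Hölder's inequality and (3.2a) give $\mathrm Ew_1w_2|\varepsilon_n|^2\le2\,\mathrm E\bar w^2|\varepsilon_n|^2=O(n^{-2})$. The rest of $\eta$ is covered by (3.5), so

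$$\mathrm Ew_1w_2|\eta|^2=O(n^{-2}).\tag{3.7}$$

*The mean.* By symmetry, $\mathrm E\hat f(x)=\mathrm EY(X_1,\hat\theta)$. The mean value theorem and (3.5) give

$$|Y(X_1,\hat\theta)-Y(X_1,\theta^\circ)-B_1'\eta|\le hw_1(|\theta^\circ-\theta_0|+|\eta|)|\eta|\le2w_1(h^2|\theta^\circ-\theta_0|^2+|\eta|^2).$$

The right hand side has mean $O(h^2/n+n^{-2})$, by independence and (3.7). Next, $\mathrm EY(X_1,\theta^\circ)=\mathrm Ef^*(x)+O(h^2/n)$ by (3.4) and (3.6), while $\mathrm EB_1'\eta=\mathrm EB_1'\varepsilon_n+O(h^2/n)$ by (3.3) and (3.6). Thus

$$\mathrm E\hat f(x)=\mathrm Ef^*(x)+\mathrm EB_1'\varepsilon_n+O(h^2/n+n^{-2}).\tag{3.8}$$

Since $|B_1|\le hw_1\le C$, conditioning on $X_1$ and using (3.2b) gives $\mathrm EB_1'\varepsilon_n=O(n^{-2})$. With (2.2) this proves (1.2).

*The variance.* By symmetry again, $\mathrm E\hat f(x)^2=\mathrm E\psi(X_1,X_2,\hat\theta)$ and $\mathrm Ef^*(x)^2=\mathrm E\psi(X_1,X_2,\theta_0)$, where

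$$\psi(y,z,\theta)=(1-n^{-1})Y(y,\theta)Y(z,\theta)+n^{-1}Y(y,\theta)^2.$$

By (3.5), both $\dot\psi$ and $\ddot\psi$ are bounded by a constant times $(h+n^{-1})w(y)w(z)$. Replacing $\hat\theta$ by $\theta^\circ$ therefore changes $\mathrm E\psi$ by $O((h+n^{-1})\,\mathrm Ew_1w_2|\eta|)$. This is $O(h/n+n^{-2})$, by (3.7) and the Cauchy–Schwarz inequality. Replacing $\theta^\circ$ by $\theta_0$ makes a change of the same order, by (3.4).

So the second moments of $\hat f(x)$ and $f^*(x)$ differ by $O(h/n+n^{-2})$. The same holds for their squared means, by (3.8). Now (2.2) gives (1.3). $\square$

The range $nh\ge1$ includes every bandwidth sequence with $h\to0$ and $nh\to\infty$. It was used only to derive (3.7), and can be dropped whenever (3.7) is known directly.

**Example: The normal start.** Let $\theta=(\mu,v)$ be estimated by the sample mean and the maximum likelihood variance, with no truncation. Suppose that $f$ has four bounded derivatives and a finite moment of some order above four. Let $K$ be the normal kernel, or bounded with compact support.

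Here $I(y)=(y-\mu_0,(y-\mu_0)^2-v_0)'$ and $d=(0,-v_0)'$. The only nonzero coordinate of $\varepsilon_n$ is $v_0/n-(\hat\mu-\mu_0)^2$. The Marcinkiewicz–Zygmund inequality gives $\|\hat\mu-\mu_0\|_{2q}=O(n^{-1/2})$ for some $q>2$, and hence (3.2a). The mean of this coordinate given $X_1$ is $\{v_0-(X_1-\mu_0)^2\}/n^2$, which gives (3.2b).

The ratio is $\rho=\exp\{t(x-\mu)/v+t^2/(2v)\}$. Multiply $\rho-1$ by $\chi(v/(1+\mu^2))$, where $\chi$ rises smoothly from $0$ at $c$ to $1$ at $2c$, and $2c<v_0/(1+\mu_0^2)$. On the set $v\ge c(1+\mu^2)$, the cut-off, $(x-\mu)/v$ and $1/v$ are bounded, as are their first two derivatives. The Proposition therefore applies to the modified estimator, with $G(s)=C\exp(Cs^2)$.

It remains to remove the cut-off, which acts only when $\hat v<2c(1+\hat\mu^2)$. On that event, by Chebyshev's inequality, at least half the sample lies in an interval of the form $\mu\pm2\{2c(1+\mu^2)\}^{1/2}$. Divide the line into $N\ge8e^4$ cells of equal probability. Choose $c$ so small that all these intervals have probability below $1/N$. Each then lies within two adjacent cells, so the event has probability at most $N2^n(2/N)^{n/2}\le Ne^{-2n}$.

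Both versions of $\hat f(x)$ are at most $Cne^{n/2}$, because $(X_i-\hat\mu)^2\le n\hat v$. Their first two moments thus differ by $O(n^2e^{-n})$, and (1.2)–(1.3) hold for the unmodified estimator.

## 4. Remarks on the conditions

**4A. The mean of the remainder.** Condition (3.2b) served only to give $\mathrm EB_1'\varepsilon_n=O(n^{-2})$. Hjort and Glad's formula for the mean of their linear term $V_n(x)$ is equivalent to this same bound, which could be assumed instead.

The condition follows from $\mathrm E\varepsilon_n=O(n^{-2})$ when $\hat\theta$ has a second order expansion of the usual kind. Suppose $\varepsilon_n=Q_n+R_n$, where $Q_n$ is a degenerate U-statistic, so that $\mathrm E(Q_n\mid X_1)=0$, and $\|R_n\|_2=O(n^{-3/2})$. Then $\mathrm E(\varepsilon_n\mid X_1)=\mathrm E(R_n\mid X_1)$. By the orthogonality of the projections on single observations (Hájek, 1968), its variance is at most $n^{-1}\mathrm E|R_n|^2=O(n^{-4})$.

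Little is lost if (3.2b) is omitted altogether. Let $\bar B$ be the average of the $B_i$. Since $\mathrm E|B_1|^2=O(h)$, symmetry and (3.6) give

$$|\mathrm EB_1'\varepsilon_n|=|\mathrm E\bar B'\varepsilon_n|\le\|\bar B\|_2\|\varepsilon_n\|_2=O(h^2/n+h^{1/2}n^{-3/2}).$$

So (1.3) remains true for all $h\ge n^{-1}$. Formula (1.2) remains true for $h\ge n^{-3/7}$, which includes the optimal order $n^{-1/5}$.

For smaller $h$, an unconditional bound on the mean is not enough. Take $x=0$, standard normal data, the $N(\theta,1)$ family with $\theta_0=0$, a bounded kernel with compact support, and $h=n^{-1/2}$. Then $B_i=-X_iK_h(X_i)\exp(X_i^2/2)$. Let $\hat\theta=\bar X+\varepsilon_n$ with $\varepsilon_n=(nh)^{-1/2}\bar B$. A cut-off in $\theta$ has an exponentially small effect here, since $\bar X$ is normal and $|\varepsilon_n|\le Cn^{-1/4}$.

This $\varepsilon_n$ has mean zero and $\|\varepsilon_n\|_4=O(n^{-1})$. Yet $\mathrm EB_1\varepsilon_n=(nh)^{-1/2}n^{-1}\mathrm EB_1^2$ is of exact order $n^{-7/4}$. By (3.8), formula (1.2) fails, as its remainder would be $O(n^{-2})$.

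**4B. The size of the ratio.** Some control of $\rho$ far from $\theta_0$ is also needed. Take the $N(\theta,1)$ family and $\hat\theta=\bar X$, and let $f$ be Student's $t$ density with five degrees of freedom. Then (3.1) holds with $d=0$ and $\varepsilon_n=0$. But $\rho(t,\hat\theta)=\exp\{t(x-\bar X)+t^2/2\}$, and $\exp(-tX_2/n)$ has infinite mean for every $t\ne0$. Without a cut-off, $\mathrm E\hat f(x)$ is therefore infinite for all $n\ge2$ and all $h$.
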